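# A Wiener Test for Stopping Stochastic Gradient Descent on Bottou-Curtis-Nocedal Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stopping criterion for Stochastic Gradient Descent (SGD) is evaluated only at selected iterations. We ask which such *check times* guarantee that it is eventually triggered. For scalar learning rates every choice works, and the same has been claimed for matrix-valued rates. We show that this claim is false, and we determine what replaces it. If some fixed direction receives a steady share of the learning rate, then the gradient sequences that SGD can produce on Bottou-Curtis-Nocedal functions are, up to vanishing errors, exactly the bounded sequences of finite Dirichlet energy. Consequently, check times guarantee stopping if and only if they have infinite capacity. For commuting rates, this becomes an explicit integral test. For example, with eigenvalues $k^{-a}$ and $k^{-b}$, where $1/2<a<b\le1$, checking at iterations $\lfloor j^m\rfloor$ guarantees stopping if and only if $m\le 2/(b-a)$. A planar example shows that the hypothesis on a fixed direction cannot be dropped.

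## 1 Introduction

Consider minimizing $F(\theta)=\mathbb E[f(\theta,X)]$ over $\mathbb R^p$ by the SGD recursion
$$
\beta_{k+1}=\beta_k-M_k\dot f(\beta_k,X_{k+1}), \tag{1}
$$
where the $X_k$ are independent copies of $X$ and the learning rates $M_k$ are matrices. Matrix-valued rates include preconditioning, layer-wise rates, and schedules that freeze some coordinates while training others.

Patel [10] introduced two gradient-based stopping criteria for (1) on the nonconvex class popularized by Bottou, Curtis and Nocedal [4]. Each evaluation costs fresh samples, so the criteria are evaluated only at iterations $T_1<T_2<\cdots$. In [10], termination is asserted for every choice of $\{T_j\}$, and the selection of a reasonable one is left open. We ask a more basic question: *for which check times is termination guaranteed at all?*

The answer depends on the learning rates in a precise way.

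1. We characterize the asymptotically possible gradient sequences by the finiteness of a quadratic energy (Theorems 1 and 2). The converse direction requires an *anchor*, which all commuting rates have.
2. We deduce that, for anchored rates, check times guarantee stopping exactly when they have infinite capacity (Theorem 3). Infinite capacity is sufficient without an anchor.
3. For commuting rates, we reduce this condition to the divergence of one integral, in the manner of Wiener's test in potential theory (Theorem 4). This also gives the best possible criterion in terms of the extreme eigenvalues of general rates, and an exact criterion for coordinate schedules.
4. We show that, without an anchor, the topology of level sets can force stopping even at finite capacity (Theorem 5).

The paper is organized as follows. In §2, we fix notation and conditions. In §3, we discuss earlier work. In §4, we characterize gradient sequences. In §5, we analyze the stopping criteria. In §6, we give the planar example, and in §7, we conclude.

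## 2 Notation and Conditions

A dot denotes a gradient or a derivative, a prime denotes a transpose, and $\|\cdot\|$ is the Euclidean or operator norm. We write $g_k=\dot F(\beta_k)$, $\lambda_k=\lambda_{\max}(M_k)$, $\mu_k=\lambda_{\min}(M_k)$ and $\mathcal F_k=\sigma(X_1,\dots,X_k)$. The initial point, the rates and the check times $T=\{T_j\}$ are deterministic unless stated otherwise.

> **(BCN)** $F\ge F_{l.b.}>-\infty$; $\dot F$ is $C$-Lipschitz; $\mathbb E[\dot f(\theta,X)]=\dot F(\theta)$; and $\mathbb E\|\dot f(\theta,X)-\dot F(\theta)\|^2\le C_1+C_2\|\dot F(\theta)\|^2$.

The rates in [10] satisfy four properties: **(P1)** symmetry and positive definiteness; **(P2)** $\sum\lambda_k^2<\infty$; **(P3)** $\sum\mu_k=\infty$; and **(P4)** $\lambda_k^2/\mu_k\to0$. Throughout, we assume only the following weaker condition.

> **(L)** The $M_k$ are nonzero, symmetric and positive semidefinite, with $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$.

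Our converse results use one more condition.

> **(A)** There are a unit vector $e$ (the *anchor*), a constant $H$, and integers $0=n_0<n_1<\cdots$ such that each block $B_j=\{n_j,\dots,n_{j+1}-1\}$ satisfies $\sum_{k\in B_j}e'M_ke\ge1$ and $\sum_{k\in B_j}\lambda_k\le H$.

Condition (A) holds if $e'M_ke\ge c\lambda_k$ for some $c>0$: end each block as soon as the first sum reaches one. Thus, it holds for commuting rates, with $e=p^{-1/2}(1,\dots,1)'$ in a common eigenbasis. It also holds for rates with nonnegative entries, and for scalar multiples of finitely many fixed matrices.

**Definition.** The check times $T$ are *reliable* for $\{M_k\}$ if, for every BCN function and every $\beta_0$, we have $\liminf_j\|g_{T_j}\|=0$ with probability one.

## 3 Challenges of Choosing Check Times

For scalar rates, $g_k\to0$ with probability one by Bertsekas and Tsitsiklis [2], so all check times are reliable. The same limit is claimed under (P1)–(P4) in Corollary 1 of [10], and under broader hypotheses in Theorem 3 of [12].

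However, the proof of Theorem 2 of [10] identifies an event of the form $\{Y_k>\delta \text{ i.o.}\}$ with $\bigcup_m\{Y_k\ge\delta+\epsilon_m\text{ i.o.}\}$, where $\epsilon_m\downarrow0$. This omits overshoots that tend to zero. Corollary 2 below shows that the claimed limit, and the termination guarantees derived from it, can fail even without noise.

For deterministic gradient descent with bounded iterates, Patel and Berahas [11] prove $\liminf_k\|g_k\|=0$ for matrix-valued rates. They obtain the full limit when the condition numbers are bounded. A lower limit over all iterations says nothing about a prescribed subsequence, while bounded condition numbers exclude both separated time scales and frozen coordinates. The stopping certificates of Aolaritei and Jordan [1] address a different issue: they bound a running average of squared gradient norms, for scalar rates.

The difficulty is that a large gradient can hide in a poorly trained direction. It can be created before a check and removed afterwards, by motion along a well-trained direction. Both actions consume some of the finite total decrease of $F$, so we must identify their exact cost.

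We use three existing ideas: subtracting filtered noise from the iterates, as in [17]; building an objective by interpolation along a trajectory, as in [3, 5]; and Otelbaev's averaging of a potential (see [6]).

## 4 Global Behavior of the Gradients

Define the *energy* of a sequence $u=\{u_k\}\subset\mathbb R^p$ by
$$
\mathcal E(u)=\sum_{k=0}^\infty\left(u_k'M_ku_k+\frac{\|u_{k+1}-u_k\|^2}{\lambda_k}\right).
$$
We first show that the gradients always track a sequence of finite energy. We then show that, under (A), every bounded sequence of finite energy arises in this way.

### 4.1 Gradients Track a Sequence of Finite Energy

We use the Robbins–Siegmund theorem [14]. Suppose that nonnegative adapted variables satisfy $\mathbb E[V_{k+1}|\mathcal F_k]\le(1+a_k)V_k+b_k-c_k$, and that $\sum(a_k+b_k)<\infty$ almost surely. Then, almost surely, $V_k$ has a finite limit and $\sum c_k<\infty$.

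Let $V_k=F(\beta_k)-F_{l.b.}$. Comparing $F$ at $\beta_k$ and at $\beta_k-g_k/C$ gives $\|g_k\|^2\le2CV_k$. Hence,
$$
\mathbb E[V_{k+1}|\mathcal F_k]\le\big(1+C^2(C_2+1)\lambda_k^2\big)V_k+\tfrac12CC_1\lambda_k^2-g_k'M_kg_k .
$$
Thus, almost surely, $F(\beta_k)$ converges, $\{g_k\}$ is bounded, and $\sum g_k'M_kg_k<\infty$.

The noise can give $\{g_k\}$ itself infinite energy, so we remove it. Let $\alpha=1/\sup_k\lambda_k$, $w_0=0$, and
$$
w_{k+1}=(1-\alpha\lambda_k)w_k+M_k\big(\dot f(\beta_k,X_{k+1})-g_k\big).
$$
Then
$$
\mathbb E[\|w_{k+1}\|^2|\mathcal F_k]\le\|w_k\|^2+\lambda_k^2(C_1+C_2\|g_k\|^2)-\alpha\lambda_k\|w_k\|^2 .
$$
So, almost surely, $\|w_k\|$ converges and $\sum\lambda_k\|w_k\|^2<\infty$. By (L), $w_k\to0$.

Set $z_k=\beta_k+w_k$ and $u_k=\dot F(z_k)$. We have $z_{k+1}-z_k=-M_kg_k-\alpha\lambda_kw_k$, and $\|M_kg_k\|^2\le\lambda_kg_k'M_kg_k$. Therefore,
$$
\frac{\|z_{k+1}-z_k\|^2}{\lambda_k}\le2g_k'M_kg_k+2\alpha^2\lambda_k\|w_k\|^2,\qquad
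u_k'M_ku_k\le2g_k'M_kg_k+2C^2\lambda_k\|w_k\|^2 .
$$
Both bounds are summable. Since $\dot F$ is Lipschitz and $\{g_k\}$ is bounded, we have proved the following.

**Theorem 1.** *Let $F$ be a BCN function. With probability one, there is a sequence $\{z_k\}$ such that*

1. *$z_k-\beta_k\to0$, $F(z_k)$ converges, and $\sum\|z_{k+1}-z_k\|^2/\lambda_k<\infty$;*
2. *$u_k=\dot F(z_k)$ is bounded, $\mathcal E(u)<\infty$, and $g_k-u_k\to0$.*

### 4.2 Every Bounded Sequence of Finite Energy Is Tracked

We use Whitney's extension theorem in the following form [15, Chapter VI, Theorem 4]. Let $\phi$ and $\psi$ be bounded functions on a closed subset of $\mathbb R^p$, with values in $\mathbb R$ and $\mathbb R^p$. Suppose that, for some $K$ and all $x,y$ in the set,
$$
\|\psi(y)-\psi(x)\|\le K\|y-x\|,\qquad|\phi(y)-\phi(x)-\psi(x)'(y-x)|\le K\|y-x\|^2. \tag{2}
$$
Then there is a bounded $F:\mathbb R^p\to\mathbb R$, with bounded Lipschitz gradient, such that $F=\phi$ and $\dot F=\psi$ on the set.

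**Theorem 2.** *Suppose (A) holds, and let $u$ be bounded with $\mathcal E(u)<\infty$. There is a bounded $F$ with Lipschitz gradient such that the noiseless iterates $\beta_0=0$, $\beta_{k+1}=\beta_k-M_k\dot F(\beta_k)$ satisfy $g_k-u_k\to0$ and $g_k\ne0$ for all $k$.*

*Proof.* We add to $u$ a small multiple of the anchor. This keeps the iterates moving into unvisited territory, where the gradient can be prescribed.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\eta\in(0,1/2)$ be small. Below, $K$ denotes constants that depend only on $H$ and $\chi$, and not on $\eta$.

*Step 1: Scales.* Let $G_j=\sum_{k\in B_j}M_k$ and $U_j=u_{n_j}$, and let $E_j$ be the contribution of $B_j$ to $\mathcal E(u)$. By Cauchy–Schwarz, $\|u_k-U_j\|^2\le HE_j$ for $n_j\le k\le n_{j+1}$. Since $H\ge1$, it follows that $U_j'G_jU_j\le2E_j+2H^2E_j\le4H^2E_j$. Define
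$$
r_j=\frac1\eta\sum_{i\ge0}(1+\eta)^{-|i-j|}\left(2H\sqrt{E_i}+\frac1{i+1}\right).
$$
Then $\sum r_j=\infty$, and $\sum r_j^2<\infty$ by Young's convolution inequality. Consecutive terms differ by a factor of at most $1+\eta$. Moreover,
$$
\|u_k-U_j\|\le\eta r_j\quad(n_j\le k\le n_{j+1}),\qquad U_j'G_jU_j\le\eta^2r_j^2. \tag{3}
$$
Let $h_j=U_j+r_je$, so that $\|h_{j+1}-h_j\|\le2\eta r_j$.

*Step 2: The trajectory.* Let $s(\theta)=-e'\theta$, $\beta_0=0$ and $\ell_0(\theta)=h_0'\theta$. Suppose we have defined $y_j=\beta_{n_j}$ and an affine function $\ell_j$ with gradient $h_j$. Put $s_j=s(y_j)$ and
$$
\ell_{j+1}(\theta)=\ell_j(\theta)+(h_{j+1}-h_j)'(\theta-y_j),\qquad
\Phi_j=\ell_j+\chi\!\left(\frac{s-s_j}{r_j}\right)(\ell_{j+1}-\ell_j).
$$
For $k\in B_j$, define $\beta_{k+1}=\beta_k-M_k\dot\Phi_j(\beta_k)$. On the closed ball $W_j$ of radius $6Hr_j$ about $y_j$, differentiation gives
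$$
\|\dot\Phi_j-h_j\|\le K\eta r_j,\qquad\|\ddot\Phi_j\|\le K. \tag{4}
$$

Let $n_j\le m\le n\le n_{j+1}$ and $G=\sum_{k=m}^{n-1}M_k$. By (3), $\|GU_j\|^2\le HU_j'GU_j\le H\eta^2r_j^2$. Hence, if $\beta_m,\dots,\beta_{n-1}\in W_j$ and $\eta$ is small enough,
$$
\|\beta_n-\beta_m+r_jGe\|\le K\eta r_j\le r_j/8. \tag{5}
$$
Taking $m=n_j$ and inducting on $n$, we obtain $\|\beta_n-y_j\|\le2Hr_j$. So (5) holds throughout the block. Taking inner products with $e$ and using (A),
$$
s_{j+1}-s_j\ge\tfrac78r_j,\qquad s_j-\tfrac18r_j\le s(\beta_k)\le s_{j+1}+\tfrac18r_j\quad(n_j\le k\le n_{j+1}). \tag{6}
$$
In particular, $s(\beta_k)\to\infty$, so the set of iterates is closed.

*Step 3: Gluing.* Let $\Phi=\Phi_j$ on $\{s_j\le s\le s_{j+1}\}$, and let $\Phi=\ell_0$ on $\{s\le s_0\}$. Then $\Phi=\ell_{j+1}$ on $\{s_j+r_j/2\le s\le s_{j+1}+r_{j+1}/4\}$. By (6) and $r_{j\pm1}\ge2r_j/3$, the function $\Phi$ is smooth and agrees with $\Phi_j$ on the slab
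$$
\{s_j-r_j/6<s<s_{j+1}+r_j/6\}.
$$
This slab contains the convex hull $A_j$ of $\{\beta_k:n_j\le k\le n_{j+1}\}$. Thus $\beta_{k+1}=\beta_k-M_k\dot\Phi(\beta_k)$ for all $k$. Far from the trajectory we have no control over $\Phi$, so we keep only its values and gradients at the iterates, and extend them.

*Step 4: Whitney's conditions.* Let $x\in A_i$ and $y\in A_j$, with $i\le j$. We claim that they are joined by a path of length at most $32H\|y-x\|$ on which $\|\ddot\Phi\|\le K$.

If $j\le i+1$, use the segment from $x$ to $y$. It lies in $W_i\cap W_j$ and in the union of the corresponding slabs, so (4) applies.

If $j\ge i+2$, use the polygon $x,y_{i+1},\dots,y_j,y$, each edge of which lies in some $A_m$. With $\Sigma=\sum_{m=i+1}^{j-1}r_m$, its length is at most $4H\sum_{m=i}^jr_m\le16H\Sigma$. On the other hand, (6) gives
$$
\|y-x\|\ge s(y)-s(x)\ge\tfrac78\Sigma-\tfrac18(r_i+r_j)\ge\tfrac12\Sigma .
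$$
This proves the claim. Integrating along the path, once and then twice, yields (2) for $(\Phi,\dot\Phi)$ on the iterates.

*Step 5: Boundedness and conclusion.* For $k\in B_j$, (4) gives $\|\dot\Phi(\beta_k)-U_j\|\le Kr_j$. Hence $\dot\Phi(\beta_k)$ is bounded and $\dot\Phi(\beta_k)-u_k\to0$. For $n_j\le n\le n_{j+1}$, Cauchy–Schwarz and (3) give
$$
|U_j'(\beta_n-y_j)|\le U_j'G_jU_j+\sum_{k\in B_j}\big|U_j'M_k(\dot\Phi(\beta_k)-U_j)\big|\le Kr_j^2 .
$$
Together with (4) and $\|\beta_n-y_j\|\le2Hr_j$, this implies $|\Phi(\beta_n)-\Phi(y_j)|\le Kr_j^2$. So $\Phi$ is bounded on the iterates, and Whitney's theorem supplies $F$.

Finally, for $k\in B_j$, the triangle inequality for the seminorm defined by $G_j$ gives $(g_k'G_jg_k)^{1/2}\ge r_j-K\eta r_j$. This is positive for small $\eta$, so $g_k\ne0$. ∎

## 5 Stopping Criteria

We recall the two criteria of [10]. Let $\epsilon>0$, and let the $Z_{ij}$ be copies of $X$ that are independent of each other and of the trajectory. The sample sizes $N_j$ and the thresholds $\delta_j\in(0,\bar\delta)$, where $\bar\delta<1$, may depend on the trajectory.

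> **(SC-1)** Stop at the first $T_j$ with $\big\|N_j^{-1}\sum_{i=1}^{N_j}\dot f(\beta_{T_j},Z_{ij})\big\|\le\epsilon$.

> **(SC-2)** Stop at the first $T_j$ with $N_j^{-1}\sum_{i=1}^{N_j}\mathbf 1\big[\|\dot f(\beta_{T_j},Z_{ij})\|\le\epsilon\big]\ge\delta_j$.

As in [10], we assume $\liminf_jN_j>C_1/\epsilon^2$ for (SC-1). For (SC-2), we assume that $\mathbb P[\|\dot f(\theta,X)\|>\epsilon]\to0$ as $\dot F(\theta)\to0$. This holds in both scenarios treated there, namely $C_1=0$ and the tail condition (T1) of [10].

### 5.1 The Capacity Test

Define the *capacity* of the check times by
$$
\operatorname{Cap}(T)=\inf\{\mathcal E(u):\|u_{T_j}\|\ge1\text{ for all }j\}.
$$

**Theorem 3.**

1. *If $\operatorname{Cap}(T)=\infty$, then $T$ is reliable. On every BCN function, (SC-1) and (SC-2) are triggered with probability one, under their respective assumptions.*
2. *If (A) holds and $\operatorname{Cap}(T)<\infty$, then $T$ is not reliable. For every $\epsilon>0$, there is a bounded, noiseless BCN function on which, starting from $\beta_0=0$, neither criterion is ever triggered, whatever $N_j$ and $\delta_j$ are.*

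*Proof.* For the first part, take an outcome at which Theorem 1 holds, and suppose $\liminf_j\|g_{T_j}\|>0$. After rescaling $u$ and changing finitely many terms, we have $\|u_{T_j}\|\ge1$ for all $j$, and the energy is still finite. This contradiction proves reliability.

Now condition on the trajectory, so that the checks are independent. By Markov's inequality, the probabilities that check $j$ fails to trigger (SC-1) and (SC-2) are at most
$$
\frac{C_1}{N_j\epsilon^2}+\frac{(C_2+1)\|g_{T_j}\|^2}{\epsilon^2}
\qquad\text{and}\qquad
\frac{\mathbb P[\|\dot f(\theta,X)\|>\epsilon]\big|_{\theta=\beta_{T_j}}}{1-\bar\delta},
$$
respectively. Along a subsequence on which $g_{T_j}\to0$, each bound has upper limit less than one. So the probability that all checks fail is zero.

For the second part, take an admissible $u$ of finite energy. Projecting each $u_k$ onto the unit ball does not increase the energy, so we may assume that $u$ is bounded. Theorem 2 gives an $F$ with $\inf_j\|g_{T_j}\|>0$. Replacing $F$ by $c^2F(\cdot/c)$ multiplies the iterates and their gradients by $c$, so we may assume that this infimum exceeds $\epsilon$. Set $f(\theta,x)=F(\theta)$. ∎

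**Remark.** The first part is proved outcome by outcome, so it also applies to stopping times $\{T_j\}$ whose realized capacity is infinite. The second part concerns check times that are fixed in advance. Randomization in the manner of Ghadimi and Lan [7] evades it under (P3). Indeed, split the iterations into blocks with $\sum\mu_k\ge1$, and draw one check from each block with probabilities proportional to $\mu_k$. Then $\sum\mu_k\|g_k\|^2<\infty$ implies $\sum_j\|g_{T_j}\|^2<\infty$ almost surely.

### 5.2 The Integral Test

We measure time by the clock $t_k=\sum_{i<k}\lambda_i$. Let $Q(t)=M_k/\lambda_k$ for $t\in[t_k,t_{k+1})$, and let $Q(t)=I$ for $t<0$. With $S=\{t_{T_j}:j\ge1\}$, define
$$
D(t)=\min\Big\{r>0:\int_{t-r}^{t+r}Q\succeq\frac1rI\Big\},\qquad R(t)=\max\{D(t),\operatorname{dist}(t,S)\}.
$$
Thus, $R(t)$ is the least radius $r$ for which the window about $t$ contains a check and gives every direction a total learning rate of at least $1/r$.

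We need a two-sided estimate of a type that is classical in Otelbaev's theory. We include a proof.

**Lemma 1.** *Let $q:\mathbb R\to[0,1]$ be measurable and not almost everywhere zero. Let $d(t)$ be the solution $r$ of $r\int_{t-r}^{t+r}q=1$. Then $d\ge1/\sqrt2$, and $d$ is $1$-Lipschitz. For every locally absolutely continuous $v$ with $\int\dot v^2<\infty$,*
$$
\int qv^2<\infty\iff\int v^2/d^2<\infty .
$$

*Proof.* The lower bound follows from $q\le1$. The window of radius $d(t)+|s-t|$ about $s$ contains the window of radius $d(t)$ about $t$, which gives the Lipschitz property.

Suppose $E=\int(\dot v^2+qv^2)<\infty$. On $[-L,L]$, solve $\dot\rho=q-\rho^2$ with $\rho(-L)=0$. The solution stays in $[0,1]$. Integrating the identity
$$
\dot v^2+qv^2=(\dot v-\rho v)^2+\tfrac{d}{dt}(\rho v^2)
$$
gives $\int_{-L}^L(\dot v-\rho v)^2\le E$, and so $\int_{-L}^L\rho^2v^2\le4E$. Reversing time produces a function $\tilde\rho$ with the same bound.

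Let $r=d(t)$, and suppose $[t-r,t+r]\subset[-L,L]$. One half of this window, say the left, has $\int q\ge1/(2r)$. If $\rho\ge1/(3r)$ somewhere on that half, then $\dot\rho\ge-\rho^2$ gives $\rho(t)\ge1/(4r)$. Otherwise, $\rho(t)\ge1/(2r)-1/(9r)\ge1/(4r)$. So $\max\{\rho(t),\tilde\rho(t)\}\ge1/(4d(t))$. Letting $L\to\infty$, we get $\int v^2/d^2\le128E$.

Conversely, let $I_t=[t-d(t)/2,\,t+d(t)/2]$. We have $\int_{I_t}q\le1/d(t)$ and $\sup_{I_t}v^2\le2v(t)^2+d(t)\int_{I_t}\dot v^2$. Hence,
$$
\frac1{d(t)}\int_{I_t}qv^2\le\frac{2v(t)^2}{d(t)^2}+\frac1{d(t)}\int_{I_t}\dot v^2. \tag{7}
$$
If $s\in I_t$, then $|t-s|\le d(s)$ and $d(t)\ge2d(s)/3$. If $|t-s|\le d(s)/3$, then $s\in I_t$ and $d(t)\le4d(s)/3$. Therefore, $\frac12\le\int\mathbf 1[s\in I_t]\,dt/d(t)\le3$ for every $s$. Integrating (7) over $t$ completes the proof. ∎

**Theorem 4.** *Suppose the $M_k$ commute. Then $T$ is reliable if and only if*
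$$
\int_0^\infty\frac{dt}{R(t)^2}=\infty. \tag{8}
$$

*Proof.* Since (A) holds, it suffices by Theorem 3 to show that the capacity and the integral are finite together.

First, $\operatorname{Cap}(T)<\infty$ if and only if there is a locally absolutely continuous $v:\mathbb R\to\mathbb R^p$ with
$$
\|v\|\ge1\text{ on }S,\qquad\int\big(\|\dot v\|^2+v'Qv\big)<\infty. \tag{9}
$$
Given $v$, set $u_k=v(t_k)$. Given $u$, interpolate linearly, with $v=0$ on $(-\infty,-1]$. In either case, let $J_k=\int_{t_k}^{t_{k+1}}\|\dot v\|^2$. Then $\|u_{k+1}-u_k\|^2/\lambda_k\le J_k$, with equality for the interpolant. Also, each of $u_k'M_ku_k$ and $\int_{t_k}^{t_{k+1}}v'Qv$ is at most twice the other plus $2\lambda_k^2J_k$. This proves the equivalence.

In a common eigenbasis, $Q=\operatorname{diag}(q_1,\dots,q_p)$. Let $d_i$ correspond to $q_i$ as in Lemma 1, so that $D=\max_id_i$.

Suppose the integral in (8) is finite. Since $R(t)\ge\max\{|t|,1/\sqrt2\}$ for $t<0$, we have $1/R\in L^2(\mathbb R)$. Set $v_i=d_i/R$. On $S$, we have $R=D$, and so $\|v\|\ge1$. Since $d_i$ and $R$ are $1$-Lipschitz, $|\dot v_i|\le2/R$. Moreover, $v_i/d_i=1/R$. By Lemma 1, (9) holds.

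Conversely, suppose (9) holds. By Lemma 1, $\|v\|/D\in L^2$. The function $y=(1-\|v\|)_+$ vanishes on $S$. Hardy's inequality states that $\int_0^Ly^2/x^2\,dx\le4\int_0^L\dot y^2$ when $y(0)=0$. Applying it on each half of each gap of $S$, and to the left of $S$, gives $y/\operatorname{dist}(\cdot,S)\in L^2$. Since $\|v\|+y\ge1$,
$$
\frac1R\le\frac{\|v\|}D+\frac y{\operatorname{dist}(\cdot,S)}\quad\text{almost everywhere}.
$$
So $1/R\in L^2$. ∎

### 5.3 Consequences

Properties (P2)–(P4) involve only the extreme eigenvalues. Theorem 4 gives the best possible criterion of this kind, with no assumption of commutativity or an anchor.

**Corollary 1.** *Let $p\ge2$, and fix $\{\lambda_k\}$ and $\{\mu_k\}$. Then $T$ is reliable for all rates with these extreme eigenvalues if and only if (8) holds for the rates $\operatorname{diag}(\lambda_k,\mu_k,\dots,\mu_k)$.*

*Proof.* Necessity is Theorem 4. For sufficiency, let $u$ be any sequence. The energy of $\{\|u_k\|e_2\}$ under the diagonal rates is at most the energy of $u$ under any rates with these extreme eigenvalues. So the diagonal rates have the smallest capacity, and Theorem 3 applies. ∎

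If the condition numbers are bounded, then so is $D$, and every $T$ is reliable. For power laws, there is a threshold.

**Corollary 2.** *Let $M_k=\operatorname{diag}((k+1)^{-a},(k+1)^{-b})$ with $1/2<a<b\le1$. These rates satisfy (P1)–(P4). For $m\ge1$, the check times $T_j=\lfloor j^m\rfloor$ are reliable if and only if*
$$
m\le\frac2{b-a}.
$$
*The check times $T_j=2^j$ are not reliable.*

*Proof.* Properties (P1)–(P4) follow from $2a>1\ge b$. We have $t_k\asymp k^{1-a}$. The smaller entry of $Q(t)$ is of order $t^{-2\vartheta}$, where $\vartheta=(b-a)/(2-2a)\le1/2$. Hence $D(t)\asymp t^\vartheta$, and $D(t_k)\asymp k^{(b-a)/2}$.

For either family of check times, $D\asymp D_j:=T_j^{(b-a)/2}$ throughout the $j$th gap of $S$. If this gap has length $\Delta_j$, it contributes a term of order $\min\{\Delta_j/D_j^2,\,1/D_j\}$ to (8). For $T_j=2^j$, these terms are summable. For $T_j=\lfloor j^m\rfloor$, we have $\Delta_j\asymp j^{m(1-a)-1}$, so the terms are of order
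$$
\min\{j^{m(1-b)-1},\ j^{-m(b-a)/2}\}.
$$
The first exponent is at least $-1$. So the series diverges exactly when $m(b-a)\le2$. ∎

Thus, checking at iterations $j^4$ is reliable for all of these power laws, and no larger exponent has this property. If we know only that (P1)–(P4) hold, far more checks are needed.

**Corollary 3.** *Let $p\ge2$. Then $T$ is reliable for all rates satisfying (P1)–(P4) if and only if $\sup_j(T_{j+1}-T_j)<\infty$.*

*Proof.* Suppose the gaps are bounded, and let $u$ be admissible with finite energy. Then $u_{k+1}-u_k\to0$, so $\|u_k\|\ge1/2$ for all large $k$. By (P3), the energy is infinite, which is a contradiction.

If the gaps are unbounded, choose distinct gaps $[T_j,T_{j+1})$, the $i$th of which contains at least $3i^{10}$ indices. Let $M_k=\operatorname{diag}(\lambda_k,\mu_k,\dots,\mu_k)$, with

- $(\lambda_k,\mu_k)=(i^{-8},i^{-12})$ on the first $i^{10}$ and the last $i^{10}$ indices of the $i$th chosen gap;
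- $\lambda_k=\mu_k=i^{-8}$ on another $i^{10}$ indices of that gap;
- $\lambda_k=\mu_k=2^{-k}$ at all remaining indices.

These rates satisfy (P1)–(P4). Let $u_k=e_2$ outside the chosen gaps. Within each chosen gap, let $u$ fall linearly to zero over the first $i^{10}$ indices, stay at zero, and return to $e_2$ over the last $i^{10}$. Then $\mathcal E(u)\le\sum_k2^{-k}+4\sum_ii^{-2}$, and Theorem 3 applies. ∎

Finally, we consider frozen coordinates. Group the iterations into rounds $n=0,1,\dots$, each of clock length between $1$ and a constant $H$. During a round, let $M_k$ be $\lambda_k$ times the projection onto a fixed nonempty set of coordinates. Suppose that every coordinate is trained in infinitely many rounds, and that every round contains a check. Let $\omega_n$ be the least integer $\omega\ge1$ such that every coordinate is trained within $\omega$ rounds of round $n$.

**Corollary 4.** *Such check times are reliable if and only if $\sum_n\omega_n^{-2}=\infty$.*

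*Proof.* Let $t$ lie in round $n$, with $n$ large enough that $\omega_n\le n$. The window of radius $H(\omega_n+1)$ about $t$ contains a check, and contains a whole round of training for each coordinate. If $\omega_n\ge2$, a window of radius less than $\omega_n-1$ misses some coordinate. Since also $D\ge1/\sqrt2$, we have $R(t)\asymp\omega_n$. Apply Theorem 4. ∎

With two blocks of coordinates, $\omega_n=1$ at every switch, so stopping is guaranteed however long the phases last. Now take three blocks in cyclic order, with the $i$th phase lasting $\lceil i^\nu\rceil$ rounds, where $\nu\ge0$. Then $\omega_n\asymp i^\nu$ during phase $i$, so stopping is guaranteed exactly when $\nu\le1$. For $\nu>1$, even checking every iteration is not enough.

This parallels the contrast between two blocks [8] and three blocks [13] for exact block minimization. Also, if disjoint stretches of $b_i$ rounds each train all coordinates, then $\sum\omega_n^{-2}\ge\sum1/b_i$. So the criterion includes the quasi-cyclic orders, $\sum1/b_i=\infty$, used by Tseng and Bertsekas [16] for convex problems.

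## 6 An Example Without an Anchor

The second part of Theorem 3 is false without (A), even in the plane. To hide from a rotating learning rate, the iterates must follow a level curve that turns many times. Such a curve either closes up and traps them, or is too long to traverse.

**Theorem 5.** *For $p=2$, there are rates satisfying (P1)–(P4) and check times that have finite capacity and are reliable.*

*Proof.* Episode $n\ge1$ uses $\lambda_k=n^{-7}$ and has four stages, of clock lengths $1$, $n^2$, $n^4$ and $n^2$. In the first stage, $M_k=\lambda_kI$. In the others, $M_k$ has eigenvalue $n^{-7}$ along a unit vector $v_k$, and eigenvalue $n^{-13}$ along $v_k^\perp$. In the second and fourth stages, $v_k=e_1$. In the third, $v_k$ starts at $e_1$ and makes $n$ full turns in equal increments. These rates satisfy (P1)–(P4). Let $T$ consist of all iterations in third stages.

Consider the sequence that vanishes in the first stage, rises linearly to $e_2$ in the second, equals $v_k^\perp$ in the third, and returns to zero in the fourth. Its energy in episode $n$ is $O(n^{-2})$. So $\operatorname{Cap}(T)<\infty$.

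Now take any BCN function and an outcome at which Theorem 1 holds. Let $F_\infty=\lim F(z_k)$. Suppose, for a contradiction, that $\|u_k\|\ge c>0$ throughout all late third stages. Below, $K$ denotes constants independent of $n$.

*Step 1: A path on a level curve.* Since the energy is finite, the oscillation of $u$ over a unit of clock time tends to zero. Together with $\sum u_k'M_ku_k<\infty$, this shows that $u_k\to0$ along first stages, and that $v_k'u_k\to0$ along third stages.

Join the $z_k$ by segments. Along the part of this path in the $n$th third stage, $\dot F$ turns through the angle $2\pi n+o(1)$. By Cauchy–Schwarz and Theorem 1, this part has length $o(n^2)$.

The field $\dot F/\|\dot F\|^2$ is bounded and Lipschitz on $\{\|\dot F\|\ge c/4\}$. Move each point $z$ of this part along the field for time $F_\infty-F(z)=o(1)$. We obtain a path $\zeta_n$, within $o(1)$ of the original, in the one-dimensional $C^1$ manifold $\{F=F_\infty,\ \dot F\ne0\}$. Since $\dot F$ is bounded along the original path, $\zeta_n$ also has length $o(n^2)$. Along $\zeta_n$, we have $\|\dot F\|\ge c/2$, and $\dot F$ turns through $2\pi n+o(1)$. The image of $\zeta_n$ is a closed curve or an arc.

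*Step 2: Closed curves are impossible.* Suppose the image is a closed curve, and let $\delta=c/(4C)$. A point at distance exactly $\delta$ from the curve is displaced normally from its nearest point on the curve. At such a point, $|F-F_\infty|\ge c\delta/2-C\delta^2/2=3c\delta/8$. If $n$ is large, the path $z$ therefore remains within $\delta$ of the curve forever. There $\|\dot F\|\ge c/4$, which contradicts $u_k\to0$ along first stages.

*Step 3: Arcs are impossible.* For large $n$, the endpoints of $\zeta_n$ are thus joined within its image by a simple arc $\gamma$. It has length $\ell=o(n^2)$, and its tangent turns through $2\pi n+o(1)$.

We use Hopf's secant argument [9]. The direction of $\gamma(t)-\gamma(s)$ extends continuously to the triangle $s\le t$, and equals the tangent on the diagonal. Hence, the turning of the tangent is the sum of the angles swept by $\gamma$ as seen from its two endpoints.

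Let $o$ be an endpoint. For $x\in\gamma$, the equality $F(x)=F(o)$ gives $|\dot F(x)'(x-o)|\le C\|x-o\|^2/2$. So the angle seen from $o$ changes, per unit length, at the rate
$$
\frac{|\dot F(x)'(x-o)|}{\|\dot F(x)\|\,\|x-o\|^2}\le\min\Big\{\frac Cc,\ \frac1{\|x-o\|}\Big\}.
$$

In the disc of radius $\delta$ about any $x_0\in\gamma$, we have $\|\dot F-\dot F(x_0)\|\le\|\dot F(x_0)\|/2$. The level set in this disc therefore lies in a $1$-Lipschitz graph, and has length at most $K$. By covering, $\gamma$ has length at most $K\varrho^2$ in any disc of radius $\varrho\ge1$.

Summing over the unit disc and dyadic annuli, the part of $\gamma$ within $1+\sqrt\ell$ of $o$ sweeps an angle of at most $K(1+\sqrt\ell)$. The rest sweeps at most $\sqrt\ell$. So the tangent turns through $o(n)$, which is a contradiction. Hence $\liminf_j\|g_{T_j}\|=0$. ∎

## 7 Conclusion

For matrix-valued learning rates, the check times determine whether SGD is guaranteed to stop. We characterized the possible gradient sequences for anchored rates, and obtained from this a capacity test and an explicit integral test for the check times. Three questions remain.

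1. Our counterexamples are bounded functions on which the iterates drift to infinity. Which additional check times become reliable when $F$ is coercive?
2. Without an anchor, infinite capacity is sufficient but not necessary. Is there an exact test that accounts for the obstruction in §6?
3. Does the growth of the capacity of the first $J$ checks determine the worst-case number of checks needed to stop?
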